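\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb,amsmath}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seclem}[secthm]{Lemma}
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secrem}[secthm]{Remark}
\newtheorem{secprop}[secthm]{Proposition}
\newtheorem{secass}[secthm]{Assumption}
\def\red{\hfill $\lhd$}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cR}{{\mathsf R}}
\newcommand{\re}{{\rm e}}
\newcommand{\tr}{\mathop{\rm tr}}

\title{Limits of Data-Dependent Output Noise for Initial-State Privacy of Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks[4]
\maketitle

\begin{abstract}
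For linear systems, Gaussian input noise and suitably correlated Gaussian output noise provide the same differential privacy. For nonlinear systems, it has been proposed to let the mean and covariance of the output noise depend on the private data. In this paper, we determine what this freedom can achieve in the worst case. The input is public, the private initial state ranges over $\bR^n$, each output sample is Lipschitz in the initial state uniformly in time, and the privacy parameters $\varepsilon>0$ and $0<\delta<1$ are fixed. Noise on the initial state then gives an error that is bounded in the horizon $t$. We show that the power of Gaussian output noise is decided by the \emph{state dimension}. For a fixed bias tolerance of at least one normalized unit, the least variance per sample is bounded if $n=1$, is $t\exp(-\Theta(\sqrt{\log t}))$ if $n=2$, and is $\Theta(t)$, as for i.i.d. noise, if $n\ge3$. When the bias is also optimized, the least root mean square error is respectively $O(1)$, $\Theta(\sqrt{\log t})$, and $\Theta(\log t)$. In each dimension, one smooth time-invariant system gives all the lower bounds. It also refutes a published condition for calibrating such noise. For $n\ge3$ and bounded bias, this system requires variance $t^{1-o(1)}$ of every log-concave output noise.
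\end{abstract}

\section{Introduction}
Measurements of a dynamical system reveal where the system started, and they reveal more as they accumulate. Differential privacy~\cite{DMN:06,DKM:06} limits this disclosure by randomizing what is published. It was brought to dynamical systems in~\cite{NP:14} and has since been used to protect the initial states of linear~\cite{WMT:20} and nonlinear~\cite{Liu:25} systems. A designer can randomize the private data before they enter the system (\emph{input noise}) or can randomize the measurements (\emph{output noise}).

Kawano and Cao~\cite{KC:20} show that for strongly input observable linear systems this choice is immaterial. Gaussian output noise is equivalent to Gaussian input noise whose covariance is the inverse of a weighted observability Gramian. In particular, output noise that is correlated in time can maintain a privacy level over long horizons. For nonlinear systems they consider output noise only, and they enlarge the design space by letting its mean and covariance depend on the private data~\cite[Theorem~V.1]{KC:20}. This is a natural step, because the Gramian of a nonlinear system changes from one trajectory to another. It leaves open whether the enlarged class recovers the accuracy of input noise.

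We answer this question for systems whose input is public and whose output samples are uniformly Lipschitz in the private initial state $x_0\in\bR^n$. We normalize the adjacency radius and the Lipschitz constant to one and fix $(\varepsilon,\delta)$. For $k$ output samples and any bias tolerance $b\ge1$, let $v$ be the least variance per sample that a Gaussian mechanism can guarantee uniformly in $x_0$, for the worst such system. We prove that $v$ is bounded for $n=1$, and that for $n\ge2$,
\begin{align}
k\,\re^{-Cb\,g_n(k)}\le 1+v\le C\left(1+k\,\re^{-b\,g_n(k)/C}\right), \label{law}
\end{align}
where $C$ depends only on $(n,\varepsilon,\delta)$, and
\begin{align}
g_2(k):=\sqrt{\log k},\qquad g_n(k):=1,\ n\ge3. \label{gn}
\end{align}
Table~\ref{rates:tab} lists the consequences. Up to constant factors, Gaussian output noise matches input noise in the worst case if and only if $n=1$. From $n=3$ on, at a fixed bias, neither correlation nor data dependence improves on the order of i.i.d. noise.

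\begin{table}[t]
\caption{Worst-case accuracy over the horizon $t$}
\label{rates:tab}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
\hline
Noise & Variance, fixed $b\ge1$ & Least RMS error\\
\hline
Gaussian output, $n=1$ & $O(1)$ & $O(1)$\\
Gaussian output, $n=2$ & $t\,\re^{-\Theta(\sqrt{\log t})}$ & $\Theta(\sqrt{\log t})$\\
Gaussian output, $n\ge3$ & $\Theta(t)$ & $\Theta(\log t)$\\
Input, any fixed $n$ & -- & $O(1)$\\
\hline
\end{tabular}
\end{table}

The dimension enters for the following reason. Each region of the state space can have its own sensitive output direction. The noise must be large in that direction inside the region, and accuracy requires it to be small elsewhere. However, a change of covariance is itself observable. Switching a direction off therefore has a privacy cost, and we show that this cost is the Dirichlet energy of the logarithm of the covariance. The three regimes are those of the effective resistance of an $n$-dimensional grid, which grows linearly, grows logarithmically, or stays bounded.

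Several earlier works are related. Nissim, Raskhodnikova, and Smith~\cite{NRS:07} observed that noise calibrated to local sensitivity can leak data, and they repaired this by a slowly varying scalar scale. Our design is a matrix version of their idea. Class-dependent Gaussian covariances are optimized numerically in~\cite{RSW:23}. Correlated Gaussian noise with a constant covariance is nearly optimal for linear queries~\cite{NTZ:13}, and the nonlinear designs in~\cite{LeNy:20,Liu:25} use noise whose law does not depend on the data. To our knowledge, no earlier bound separates input noise from Gaussian output noise with an \emph{arbitrary} data-dependent mean and covariance. Two of our ingredients are borrowed. The relative Frobenius norm is known to govern the distinguishability of Gaussian covariances~\cite{DMR:18}. The resistance of grids~\cite{DS:84}, and the logarithmic profile that exploits it in two dimensions~\cite{MS:77}, are classical.

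Section~\ref{DPA:s} derives privacy conditions for data-dependent noise and compares it with input noise. Section~\ref{Des:s} proves the upper bound in~\eqref{law}. Section~\ref{Ex:s} constructs the example that gives the lower bound and applies it to~\cite[Theorem~V.1]{KC:20}. Section~\ref{NG:s} treats non-Gaussian noise, and Section~\ref{Con:s} collects open questions.

{\bf Notations:} We write $|x|$ for the Euclidean norm, $|x|_A:=(x^\top Ax)^{1/2}$ for $A\succ0$, and $\|A\|_F$ for the Frobenius norm. The first unit vector of $\bR^n$ is ${\bf e}_1$. Logarithms are natural, and $\log A$ is the matrix logarithm. The Gaussian law with mean $m$ and covariance $\Sigma$ is $\cN(m,\Sigma)$. The symbol $C$ denotes positive constants that depend only on $(n,\varepsilon,\delta)$, and $C_n$ denotes those that depend only on $n$. Their values may change between occurrences.

\section{Differential Privacy Analysis}\label{DPA:s}
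This section first gives a sufficient and a necessary condition for the privacy of data-dependent output noise. It then identifies the Gaussian mechanisms that can be obtained from input noise.

We study the system
\begin{align}
\left\{\begin{array}{l}
x(\tau+1)=f(x(\tau),u(\tau)),\quad x(0)=z\in\bR^n,\\
y(\tau)=h(x(\tau),u(\tau))\in\bR^q,
\end{array}\right.\label{sys}
\end{align}
where $z$ is private and the input sequence is public and fixed. For a horizon $t$, let $k:=(t+1)q\ge3$, and let $H(z)\in\bR^k$ be the vector that stacks $y(0),\dots,y(t)$.

\begin{secass}\label{gain:ass}
Every entry of $H$ satisfies $|H_i(z)-H_i(z')|\le|z-z'|$ for all $z,z'\in\bR^n$. \red
\end{secass}

\subsection{Differential Privacy With Output Noise}
A \emph{mechanism} assigns to each $z\in\bR^n$ the law $\bP_z$ of a published vector $Y\in\bR^k$. Two initial states are \emph{adjacent} if $|z-z'|\le1$. Throughout, $\varepsilon>0$ and $0<\delta<1$ are fixed.

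\begin{secdefn}
A mechanism is \emph{$(\varepsilon,\delta)$-differentially private}, or briefly \emph{private}, if
\begin{align}
\bP_z(\cS)\le\re^\varepsilon\,\bP_{z'}(\cS)+\delta \label{dp}
\end{align}
for all adjacent $z,z'$ and all Borel sets $\cS$. Let $m(z)$ and $\Sigma(z)$ be the mean and covariance of $\bP_z$. The mechanism has \emph{bias} at most $b$ and \emph{variance} at most $v$ if
\begin{align*}
|m_i(z)-H_i(z)|\le b,\qquad \Sigma_{ii}(z)\le v
\end{align*}
for all $i$ and $z$. Its \emph{root mean square (RMS) error} is $\sup_{i,z}(\bE_z|Y_i-H_i(z)|^2)^{1/2}$. It is \emph{Gaussian} if $\bP_z=\cN(m(z),\Sigma(z))$ with $\Sigma(z)\succ0$ for all $z$. \red
\end{secdefn}

The functions $m$ and $\Sigma$ are arbitrary, so the Gaussian mechanisms are exactly those that add to $H(z)$ a Gaussian noise with data-dependent mean and covariance.

\begin{secrem}
An adjacency radius $c$ and a Lipschitz constant $\gamma$ reduce to our setting by scaling. Bias is then measured in units of $c\gamma$ and variance in units of $c^2\gamma^2$. \red
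\end{secrem}

We start with the sufficient condition. Define
\begin{align*}
\eta:=\min\left\{\frac12,\ \frac{\varepsilon}{4\log(\re/\delta)}\right\}.
\end{align*}
In the next two lemmas, $(m,\Sigma)$ and $(m',\Sigma')$ denote the means and covariances at $z$ and $z'$.

\begin{seclem}\label{suf:lem}
A Gaussian mechanism is private if, for all adjacent $z,z'$,
\begin{align}
|m'-m|_{\Sigma^{-1}}\le\eta,\quad
\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F\le\eta. \label{suf}
\end{align}
\end{seclem}
\begin{IEEEproof}
Choose affine coordinates in which $m=0$, $\Sigma=I$, $m'=\Delta$, and $\Sigma'={\rm diag}(1+\lambda_i)$. Then $|\Delta|\le\eta$ and $\sum_i\lambda_i^2\le\eta^2$. Under $\bP_{z'}$, the logarithm $L$ of $d\bP_{z'}/d\bP_z$ equals $L_0+L_1+L_2$, where
\begin{align*}
L_0&=\tfrac12|\Delta|^2+\tfrac12\textstyle\sum_i(\lambda_i-\log(1+\lambda_i)),\\
L_1&=\tfrac12\textstyle\sum_i\lambda_i(Z_i^2-1),\quad
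L_2=\textstyle\sum_i\Delta_i(1+\lambda_i)^{1/2}Z_i,
\end{align*}
and the $Z_i$ are independent standard Gaussian variables. The inequality $x-\log(1+x)\le x^2$ for $|x|\le1/2$ gives $L_0\le\eta^2$ and $\bE\,\re^{L_1/(2\eta)}\le\re^{1/8}$. The variance of $L_2$ is at most $3\eta^2/2$, so $\bE\,\re^{L_2/(2\eta)}\le\re^{3/16}$. By the Cauchy--Schwarz inequality, $\bE\,\re^{L/(4\eta)}\le\re$. Hence $\bP_{z'}(L>\varepsilon)\le\re^{1-\varepsilon/(4\eta)}\le\delta$, which implies $\bP_{z'}(\cS)\le\re^\varepsilon\bP_z(\cS)+\delta$. The ordered pair $(z,z')$ was arbitrary.
\end{IEEEproof}

Conditions of the form~\eqref{suf} are also necessary. Since it takes no extra work, we prove this for a larger class of noise.

\begin{secdefn}\label{reg:def}
Let $K\ge1$. A mechanism is \emph{$K$-regular} if every $\bP_z$ has a log-concave density, and $W:=\Sigma(z)^{-1/2}(Y-m(z))$ satisfies ${\rm Var}(W^\top EW)\le K^2\|E\|_F^2$ under $\bP_z$ for all symmetric $E$. \red
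\end{secdefn}

Gaussian mechanisms are $\sqrt2$-regular. A surjective linear map applied to $Y$ preserves $K$-regularity. Indeed, it preserves log-concavity, and it replaces $W$ by $UW$ with $UU^\top=I$, so that $\|U^\top EU\|_F=\|E\|_F$.

We use two known facts. A log-concave density on $\bR$ with standard deviation $s$ is bounded by $1/s$~\cite[Lemma~5.5]{LV:07}. Also, for $A,A'\succ0$~\cite[Section~6.1]{Bhatia:07},
\begin{align}
\|\log A'-\log A\|_F\le\|\log(A^{-1/2}A'A^{-1/2})\|_F. \label{emi}
\end{align}

\begin{seclem}\label{nec:lem}
There is $B\ge1$, depending only on $(\varepsilon,\delta)$, such that every private $K$-regular mechanism satisfies
\begin{align}
&|m'-m|_{\Sigma^{-1}}\le B,\qquad \Sigma'\preceq B\Sigma, \label{nec1}\\
&\|\log(\Sigma'+\nu I)-\log(\Sigma+\nu I)\|_F\le BK \label{nec2}
\end{align}
for all adjacent $z,z'$ and all $\nu\ge0$.
\end{seclem}
\begin{IEEEproof}
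The constants in this proof depend only on $(\varepsilon,\delta)$. Let $\pi,\pi'$ be the two densities. Applying~\eqref{dp} to $\cS=\{\pi>\pi'\}$ gives
\begin{align*}
\int\min\{\pi,\pi'\}=1-\bP_z(\cS)+\bP_{z'}(\cS)\ge(1-\delta)\re^{-\varepsilon}=:\omega.
\end{align*}
Let a statistic $T(Y)$ have means $\mu,\mu'$ and standard deviations $s,s'$ under the two laws. By Chebyshev's inequality, the event that both $|T-\mu|\le2s/\sqrt\omega$ and $|T-\mu'|\le2s'/\sqrt\omega$ has mass at least $\omega/2$ under $\min\{\pi,\pi'\}$. Therefore,
\begin{align}
&|\mu-\mu'|\le2(s+s')/\sqrt\omega, \label{cheb1}\\
&\bP_{z'}(|T-\mu|\le2s/\sqrt\omega)\ge\omega/2. \label{cheb2}
\end{align}

First, take $T=\theta^\top Y$ with $\theta\ne0$. Its density under $\bP_{z'}$ is at most $1/s'$, so~\eqref{cheb2} gives $s'\le8\omega^{-3/2}s$. Thus $\Sigma'\preceq C\Sigma$, and $\Sigma\preceq C\Sigma'$ by symmetry. Now~\eqref{cheb1} gives $|\theta^\top(m'-m)|\le C|\theta|_\Sigma$ for all $\theta$. This proves~\eqref{nec1}.

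Next, choose coordinates in which $m=0$ and $\Sigma=I$. Put $\Delta=m'$, $E=\Sigma'-I$, and $T=Y^\top EY$. Then $\mu'-\mu=\|E\|_F^2+\Delta^\top E\Delta$ and $s\le K\|E\|_F$. Moreover,
\begin{align*}
s'\le K\|\Sigma'^{1/2}E\Sigma'^{1/2}\|_F+2|\Sigma'^{1/2}E\Delta|\le CK\|E\|_F.
\end{align*}
Since $|\Delta^\top E\Delta|\le C\|E\|_F$,~\eqref{cheb1} gives $\|E\|_F\le CK$. In the original coordinates, this reads $\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F\le CK$.

Finally, let $A=\Sigma+\nu I$ and $A'=\Sigma'+\nu I$. The matrix $A^{-1/2}\Sigma^{1/2}$ is a contraction, so $\|A^{-1/2}A'A^{-1/2}-I\|_F\le CK$. Each eigenvalue $\lambda$ of $A^{-1/2}A'A^{-1/2}$ is at least $1/C$ and thus satisfies $|\log\lambda|\le C|\lambda-1|$. Now~\eqref{emi} yields~\eqref{nec2}.
\end{IEEEproof}

The important feature of~\eqref{nec2} is that $B$ does not depend on $k$. All $k$ output directions share one budget for changing their variances.

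\subsection{Connection With Input Noise}
Let $V\sim\cN(0,\eta^{-2}I_n)$. By Lemma~\ref{suf:lem}, publishing $z+V$ is private, and hence so is publishing $H(z+V)$. Under Assumption~\ref{gain:ass},
\begin{align}
\left(\bE|H_i(z+V)-H_i(z)|^2\right)^{1/2}\le\sqrt n/\eta \label{input}
\end{align}
for every horizon. For a linear system, $H(z+V)$ is Gaussian, which underlies the equivalence in~\cite[Section~II-C]{KC:20}. One might hope to make it Gaussian for a nonlinear system by further randomization. The next result excludes this. Its linear case is the classical comparison of linear normal experiments~\cite{HT:74}.

\begin{secprop}\label{rigid:prop}
Let $V\sim\cN(0,S)$ with $S\succ0$. A Gaussian mechanism is the image of $z+V$, for all $z\in\bR^n$, under a randomized map that does not depend on $z$ if and only if $\Sigma$ is constant, $m(z)=m_0+Oz$, and $O^\top\Sigma^{-1}O\preceq S^{-1}$.
\end{secprop}
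\begin{IEEEproof}
The last inequality is equivalent to $OSO^\top\preceq\Sigma$. For sufficiency, add independent $\cN(0,\Sigma-OSO^\top)$ noise to $m_0+O(z+V)$.

For necessity, note that the density of $z+V$ is $\exp(|\xi|_{S^{-1}}^2/2)$ times the geometric mean of the densities of $z\pm\xi+V$. The Cauchy--Schwarz inequality gives
\begin{align*}
\bP_z(\cS)^2\le\exp(|\xi|^2_{S^{-1}})\,\bP_{z+\xi}(\cS)\,\bP_{z-\xi}(\cS).
\end{align*}
Shrinking $\cS$ to a point, we obtain for the output densities
\begin{align}
2\log\pi_z(y)\le|\xi|_{S^{-1}}^2+\log\pi_{z+\xi}(y)+\log\pi_{z-\xi}(y) \label{three}
\end{align}
for all $y$. The terms quadratic in $y$ show that $j\mapsto\theta^\top\Sigma(z+j\xi)^{-1}\theta$ is a concave sequence on $\bZ$ for each $\theta$. It is nonnegative and therefore constant, so $\Sigma$ is constant. The linear terms then force $2m(z)=m(z+\xi)+m(z-\xi)$, and~\eqref{three} reduces to $|m(z+\xi)-m(z)|_{\Sigma^{-1}}\le|\xi|_{S^{-1}}$. Thus $m$ is continuous and preserves midpoints. It is affine, and the matrix inequality follows.
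\end{IEEEproof}

So a Gaussian mechanism with a non-affine mean has to be designed on its own. The remaining question is whether it can be as accurate as~\eqref{input}.

\section{Data-Dependent Noise Design}\label{Des:s}
In this section, we construct Gaussian mechanisms that satisfy~\eqref{suf}. We first reduce the design to the choice of a scalar weight function and then choose this function in each dimension.

\subsection{Structure of the Mechanism}
Fix $b\ge1$, and consider the grid $r\bZ^n$ with $r:=b/\sqrt n$. Let $m$ be the multilinear interpolant of $H$ on this grid. Then $m(z)$ is a convex combination of the values of $H$ at the corners of a cell containing $z$. A cell has diameter $b$, so the bias is at most $b$.

For a grid edge $e$ with endpoints $e^-$, $e^+$ and midpoint $c_e$, define
\begin{align*}
J_e:=\frac{H(e^+)-H(e^-)}{r},\quad D_e(z):=\max\left\{1,\frac{|z-c_e|}{2b}\right\}.
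\end{align*}
Assumption~\ref{gain:ass} gives $J_e\in[-1,1]^k$. For $R\ge1$, at most $C_nR^n$ edges have $D_e(z)\le R$. Hence, for every nonincreasing $F\ge0$,
\begin{align}
\sum_eF(D_e(z))\le C_n\sum_{j\ge0}2^{jn}F(2^j). \label{count}
\end{align}

Let $w:[1,\infty)\to(0,1]$ be nonincreasing with $w(1)=1$, and write $w_e(z):=w(D_e(z))$. Suppose that $\overline w:=\sup_z\sum_ew_e(z)$ is finite, and note that $\overline w\ge1$. For $\nu>0$ and $a:=\sqrt n/\eta$, we use the covariance
\begin{align}
\Sigma(z):=a^2\Big(\nu I+\sum_ew_e(z)J_eJ_e^\top\Big). \label{cov}
\end{align}
This mechanism is realized by
\begin{align*}
Y=m(z)+a\sum_e\sqrt{w_e(z)}\,Z_eJ_e+a\sqrt\nu\,W,
\end{align*}
where the $Z_e$ and the entries of $W$ are independent standard Gaussian variables, and the series converges in mean square. The realization is \emph{causal}: the sample published at time $\tau$ uses the public input only up to time $\tau$.

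\begin{seclem}\label{des:lem}
The above mechanism has variance at most $a^2(\nu+\overline w)$. It is private if, for all adjacent $z,z'$, the numbers $\rho_e:=w_e(z')/w_e(z)-1$ are bounded and satisfy
\begin{align}
\sum_e\rho_e^2\min\{1,kw_e(z)/\nu\}\le\eta^2. \label{energy}
\end{align}
\end{seclem}
\begin{IEEEproof}
The variance bound is immediate from~\eqref{cov}. We verify~\eqref{suf} with $\Sigma=\Sigma(z)$.

Within a cell, each partial derivative of $m$ is a convex combination of the vectors $\pm J_e$ of that cell. Integration from $z$ to $z'$ gives $m(z')-m(z)=\sum_e\alpha_eJ_e$ with $\sum_e|\alpha_e|\le\sqrt n$. Only edges with $|z-c_e|\le1+b\le2b$ occur. They have $w_e(z)=1$, so $\Sigma\succeq a^2J_eJ_e^\top$ and $|J_e|_{\Sigma^{-1}}\le1/a$. Hence $|m(z')-m(z)|_{\Sigma^{-1}}\le\sqrt n/a=\eta$.

Next, put $\beta_e:=a\sqrt{w_e(z)}\,\Sigma^{-1/2}J_e$. From~\eqref{cov}, we have $\sum_e\beta_e\beta_e^\top\preceq I$ and $|\beta_e|^2\le\min\{1,kw_e(z)/\nu\}$. The matrix in~\eqref{suf} is $\sum_e\rho_e\beta_e\beta_e^\top$. Its squared Frobenius norm is
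\begin{align*}
\sum_{e,e'}\rho_e\rho_{e'}(\beta_e^\top\beta_{e'})^2
&\le\sum_e\rho_e^2\sum_{e'}(\beta_e^\top\beta_{e'})^2\le\sum_e\rho_e^2|\beta_e|^2,
\end{align*}
where we used $2\rho_e\rho_{e'}\le\rho_e^2+\rho_{e'}^2$. By~\eqref{energy}, this is at most $\eta^2$.
\end{IEEEproof}

\subsection{Choice of the Weights}
Accuracy asks for a rapidly decaying $w$, while~\eqref{energy} asks for a slowly varying $\log w$. Balancing them gives the upper bound in~\eqref{law}.

\begin{secthm}\label{upper:thm}
Let the system~\eqref{sys} satisfy Assumption~\ref{gain:ass}. For every $b\ge1$, there is a causal private Gaussian mechanism with bias at most $b$ and variance at most
\begin{align*}
\begin{cases}
C, & n=1,\\
C\left(1+k\,\re^{-b\,g_n(k)/C}\right), & n\ge2.
\end{cases}
\end{align*}
For $n=1$, the mechanism does not depend on the horizon.
\end{secthm}
\begin{IEEEproof}
Let $z,z'$ be adjacent, and write $D_e=D_e(z)$ and $D_e'=D_e(z')$. Then
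\begin{align}
|D_e'-D_e|\le\frac1{2b}\le\frac12,\qquad\left|\log\frac{D_e'}{D_e}\right|\le\frac1{bD_e}. \label{dD}
\end{align}
We pass from $\log(w_e(z')/w_e(z))$ to $\rho_e$ by $|\re^x-1|\le2|x|$ for $|x|\le1$.

\emph{Case $n=1$.} For $R\ge3$, take $w(D)=R^2/(R-1+D)^2$ and $\nu=1$. Then $w_e(z)\le4R^2/(R+D_e)^2$, and~\eqref{dD} gives $|\rho_e|\le4/(R+D_e)$. By~\eqref{count}, $\sum_e(R+D_e)^{-2}\le C_n/R$. Hence~\eqref{energy} holds for a sufficiently large $R$ depending only on $\eta$, and $\overline w\le C_nR$.

\emph{Case $n=2$.} Let $0<\kappa\le1/2$, and take
\begin{align*}
w(D)=D^{-\alpha}\re^{-(D-1)/\sqrt k},\quad \alpha=\min\left\{4,\frac{\kappa b}{\sqrt{\log k}}\right\},
\end{align*}
and $\nu=4\overline w/\eta^2\ge1$. By~\eqref{dD},
\begin{align*}
\left|\log\frac{w_e(z')}{w_e(z)}\right|\le\frac{\kappa}{D_e\sqrt{\log k}}+\frac1{2\sqrt k}\le1,
\end{align*}
so $\rho_e^2\le8\kappa^2/(D_e^2\log k)+2/k$. The term $2/k$ contributes at most $2\overline w/\nu=\eta^2/2$ to~\eqref{energy}. By~\eqref{count}, the other term contributes at most
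\begin{align*}
\frac{C_n\kappa^2}{\log k}\sum_{j\ge0}\min\left\{1,k\,\re^{1-2^j/\sqrt k}\right\}\le C_n\kappa^2.
\end{align*}
Here, $O(\log k)$ indices have $2^j\le k^2$, and each remaining summand is at most $\re\,k^{3/2}2^{-j}$. Thus~\eqref{energy} holds for a sufficiently small $\kappa$ depending only on $\eta$.

For the variance,~\eqref{count} gives $\overline w\le C_n\sum_j2^{j(2-\alpha)}\re^{-2^j/\sqrt k}$. If $\alpha\ge3$, this sum is at most $2$. If $\alpha<3$, increase the exponent $2-\alpha$ to $2-\alpha/2\in[1/2,2]$, which bounds the sum by $C_n(\sqrt k)^{2-\alpha/2}$. In both cases,
\begin{align*}
\overline w\le C_nk^{1-\alpha/4}=C_n\max\left\{1,k\,\re^{-\kappa b\sqrt{\log k}/4}\right\}.
\end{align*}

\emph{Case $n\ge3$.} Let $0<\kappa\le1$ and $\alpha=\kappa b$. If $\alpha\ge2n$, take $w(D)=D^{-\alpha}$ and $\nu=k2^{-\alpha}$. Then $\overline w\le C_n$ and $|\rho_e|\le2\kappa/D_e$. The left-hand side of~\eqref{energy} is at most
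\begin{align*}
C_n\kappa^2\sum_{j\ge0}2^{j(n-2)}\min\{1,2^{\alpha(1-j)}\}\le C_n\kappa^2.
\end{align*}
Fix $\kappa$, depending only on $(n,\eta)$, so that this is at most $\eta^2$. The variance is then at most $a^2(C_n+k2^{-\kappa b})$. If $\alpha<2n$, use instead the i.i.d. mechanism $\cN(H(z),k\eta^{-2}I)$. It is private by Lemma~\ref{suf:lem}, and its variance is at most $4^n\eta^{-2}k2^{-\kappa b}$.
\end{IEEEproof}

\begin{secrem}
The construction uses the trajectories starting from all grid points. Theorem~\ref{upper:thm} establishes the attainable accuracy and makes no claim about computational cost. \red
\end{secrem}

\section{A Worst-Case Example}\label{Ex:s}
This section shows that Theorem~\ref{upper:thm} is optimal up to the constants, including those in the exponent. One system in each dimension serves all horizons, biases, and privacy levels.

\subsection{A Moving Sensor}
Consider a sensor that moves at a constant velocity from a private starting point and reports the value of a known field:
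\begin{align}
x(\tau+1)=x(\tau)+{\bf e}_1,\qquad y(\tau)=h(x(\tau))\in\bR. \label{sensor}
\end{align}
Here $k=t+1$. We design $h$ so that different starting regions produce almost orthogonal records.

Fix a smooth function $\varphi$ on $\bR^n$ that is supported in $\{|x|<1/2\}$ and satisfies $\varphi(0)=1$ and $|\nabla\varphi|\le4$. For a prime $N>2^n$, let $M$ be the largest even integer with $M^n\le N$, so that $M^n\ge2^{-n}N$. Let $\chi$ be the Legendre symbol modulo $N$. It has the classical correlation property
\begin{align}
\sum_{j=0}^{N-1}\chi(i+j)\chi(i'+j)=\begin{cases}N-1,& i\equiv i' \ ({\rm mod}\ N),\\-1,&\text{otherwise.}\end{cases} \label{legendre}
\end{align}
For $p\in\bZ^n$, put $\iota(p):=p_1+Mp_2+\dots+M^{n-1}p_n$. For each integer $r\ge1$, define
\begin{align*}
h_{r,N}(x):=\frac r4\sum_{p\in\{0,\dots,2N\}^n}\chi(\iota(p))\,\varphi\left(\frac xr-p\right).
\end{align*}
These countably many functions have compact supports. Choose $o_{r,N}\in\bR^n$ so that the translated supports are at mutual distance at least one, and set
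\begin{align}
h(x):=\sum_{r,N}h_{r,N}(x-o_{r,N}). \label{field}
\end{align}
All the bumps in~\eqref{field} are disjoint. Therefore $h$ is smooth, $|\nabla h|\le1$, and its derivatives of each positive order are bounded. In particular, Assumption~\ref{gain:ass} holds for every $t$.

\subsection{Lower Bound on the Noise}
We now bound the variance for any choice of $m(\cdot)$ and $\Sigma(\cdot)$. Causality is not assumed.

\begin{secthm}\label{lower:thm}
Consider the system~\eqref{sensor} with~\eqref{field}, and let $b\ge1$. Suppose that a private $K$-regular mechanism has bias at most $b$ and variance at most $v$.
\begin{enumerate}
\item If $n\ge2$, then $1+v\ge k\,\re^{-CKb\,g_n(k)}$.
\item If $n\ge1$ and $\Sigma$ is constant, then $1+v\ge k/(Cb)$.
\end{enumerate}
\end{secthm}
\begin{IEEEproof}
Put $r:=\lceil24b\rceil\le25b$ and $\nu:=1+v$. If $k<2^{n+1}r$, both claims follow from $\nu\ge1$. Otherwise, Bertrand's postulate gives a prime $N>2^n$ with $k/(2r)<N\le k/r$. Keep only the $N$ samples at times $0,r,\dots,(N-1)r$. This preserves privacy and $K$-regularity. From now on, $H$, $m$, and $\Sigma$ refer to these samples. Define
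\begin{align*}
A(z):=\log(I+\Sigma(z)/\nu)\succeq0.
\end{align*}
Since $\log(1+x)\le x$, we have $\tr A(z)\le N$.

\emph{Step 1: Orthonormal directions.} Let $\Lambda:=\{0,\dots,M-1\}^n$, and put $z_p:=o_{r,N}+rp$ for $p\in\Lambda$. By construction,
\begin{align*}
H(z_p)=\frac r4\big(\chi(\iota(p)+j)\big)_{j=0}^{N-1}.
\end{align*}
The numbers $\iota(p)$, $p\in\Lambda$, are distinct modulo $N$. Let $\Lambda_0$ consist of the $p\in\Lambda$ with $p_1$ even, so that $|\Lambda_0|=M^n/2\ge2^{-n-1}N$. By~\eqref{legendre}, the vectors
\begin{align*}
\theta_p:=\frac{4}{r\sqrt{2N}}\big(H(z_{p+{\bf e}_1})-H(z_p)\big),\quad p\in\Lambda_0,
\end{align*}
are orthonormal. Define $\hat\theta_p$ by the same formula with $m$ in place of $H$. The bias bound gives
\begin{align}
|\hat\theta_p-\theta_p|\le\frac{4}{r\sqrt{2N}}\,2b\sqrt N\le\frac14. \label{close}
\end{align}
To follow each direction across the state space, define
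\begin{align*}
\psi_p(p'):=\theta_p^\top A(z_{p'})\theta_p,\qquad p\in\Lambda_0,\ p'\in\Lambda.
\end{align*}

\emph{Step 2: $\psi_p$ is large at $p$.} Join $z_p$ to $z_{p+{\bf e}_1}$ by $r$ unit steps. By~\eqref{nec1}, the covariance after $j$ steps is at most $B^j\Sigma(z_p)$. The next increment of $m$ thus has $\Sigma(z_p)^{-1}$-norm at most $B^{j/2+1}\le B^r$. Consequently,
\begin{align*}
|m(z_{p+{\bf e}_1})-m(z_p)|_{\Sigma(z_p)^{-1}}\le r\Gamma,
\end{align*}
where $\Gamma:=B^r$ in general, and $\Gamma:=B$ if $\Sigma$ is constant. Let
\begin{align*}
\ell:=\log\frac{N}{128\,\nu\,\Gamma^2}.
\end{align*}
Since $\re^{-A(z_p)}\preceq\nu\Sigma(z_p)^{-1}$, we obtain
\begin{align*}
\hat\theta_p^\top\re^{-A(z_p)}\hat\theta_p\le8\nu\Gamma^2/N=\re^{-\ell}/16.
\end{align*}
Let $\Pi$ be the spectral projection of $A(z_p)$ onto the eigenvalues less than $\ell$. The last inequality implies $|\Pi\hat\theta_p|\le1/4$, and~\eqref{close} then gives $|\Pi\theta_p|\le1/2$. As $A(z_p)\succeq0$, it follows that
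\begin{align}
\psi_p(p)\ge3\ell/4, \label{peak}
\end{align}
which also holds trivially if $\ell\le0$.

\emph{Step 3: On average, $\psi_p$ is small at the corner $0\in\Lambda$.} By orthonormality,
\begin{align}
\frac1{|\Lambda_0|}\sum_{p\in\Lambda_0}\psi_p(0)\le\frac{\tr A(z_0)}{|\Lambda_0|}\le2^{n+1}. \label{floor}
\end{align}
If $\Sigma$ is constant, then $\psi_p(p)=\psi_p(0)$, and~\eqref{peak} and~\eqref{floor} give $\ell\le C_n$. Hence $\nu\ge N/C\ge k/(Cb)$, which is claim~2).

\emph{Step 4: The cost of the transition.} Let $n\ge2$. For $\psi:\Lambda\to\bR$, let $\cE(\psi)$ be the sum of $(\psi(p')-\psi(p''))^2$ over the nearest-neighbor pairs $\{p',p''\}$ in $\Lambda$. For such a pair, orthonormality and $r$ applications of~\eqref{nec2} give
\begin{align*}
\sum_{p\in\Lambda_0}(\psi_p(p')-\psi_p(p''))^2&\le\|A(z_{p'})-A(z_{p''})\|_F^2\\
&\le(BKr)^2.
\end{align*}
There are at most $nM^n=2n|\Lambda_0|$ pairs, so
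\begin{align}
\frac1{|\Lambda_0|}\sum_{p\in\Lambda_0}\cE(\psi_p)\le2n(BKr)^2. \label{budget}
\end{align}
On the other hand, Lemma~\ref{res:lem} in the Appendix and $M\le k$ give
\begin{align*}
\psi_p(p)\le\psi_p(0)+C_n\,g_n(k)\,\cE(\psi_p)^{1/2}.
\end{align*}
Average this over $p\in\Lambda_0$. By~\eqref{peak}--\eqref{budget} and the Cauchy--Schwarz inequality, $\ell\le CKr\,g_n(k)$. Finally, $k<2rN$ implies
\begin{align*}
\log(k/\nu)\le\ell+\log(256r)+2r\log B\le CKb\,g_n(k),
\end{align*}
which is claim~1).
\end{IEEEproof}

Theorems~\ref{upper:thm} and~\ref{lower:thm} prove~\eqref{law}. We record the resulting rates.

\begin{seccor}\label{rates:cor}
Fix $(n,\varepsilon,\delta)$. Consider private Gaussian mechanisms, in the worst case over the systems~\eqref{sys} with $q=1$ that satisfy Assumption~\ref{gain:ass}. As $t\to\infty$, the following hold for $n=1$, $n=2$, and $n\ge3$, respectively.
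\begin{enumerate}
\item For fixed $b\ge1$, the least variance is $O(1)$, $t\exp(-\Theta(\sqrt{\log t}))$, and $\Theta(t)$. If the covariance must be constant, it is $\Theta(t)$ in all three cases.
\item The least RMS error is $O(1)$, $\Theta(\sqrt{\log t})$, and $\Theta(\log t)$.
\end{enumerate}
\end{seccor}
\begin{IEEEproof}
Item~1) follows from the two theorems with $K=\sqrt2$ and from the i.i.d. mechanism $\cN(H(z),k\eta^{-2}I)$.

For the upper bounds in~2), take $b=1$ if $n=1$, and $b=C\log k/g_n(k)$ with a large $C$ otherwise. The variance in Theorem~\ref{upper:thm} is then bounded. Conversely, let $n\ge2$, and let the RMS error be at most $\sigma$, where $\sigma\ge1$. Theorem~\ref{lower:thm} applies with $b=\sigma$ and $v=\sigma^2$. It gives $\log k\le\log(1+\sigma^2)+C\sigma g_n(k)$, and hence $\sigma\ge\log k/(Cg_n(k))$.
\end{IEEEproof}

\begin{secrem}
The proof of Theorem~\ref{lower:thm} uses privacy and accuracy only on a cube of side at most $25b\,k^{1/n}$. Some growth of the domain is essential. If $z$ is confined to a fixed bounded convex set, one can give weight one to the finitely many relevant edges in~\eqref{cov} and omit the others. This yields a constant covariance with a diagonal bounded in $t$. \red
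\end{secrem}

\subsection{Calibration to Local Sensitivity}
For $0<\delta<1/2$, let $\cR=\cR(\varepsilon,\delta)$ be the Gaussian calibration constant of~\cite{KC:20}. With adjacency radius one and zero-mean noise,~\cite[Theorem~V.1]{KC:20} states that $\cN(H(z),\Sigma(z))$ is private whenever
\begin{align}
\sup_{|\xi|\le1}|H(z+\xi)-H(z)|_{\Sigma(z)^{-1}}\le1/\cR\quad\text{for all }z. \label{local}
\end{align}
This is correct for constant $\Sigma$, but~\eqref{local} does not restrict how $\Sigma$ varies. Our example measures the effect of this omission.

\begin{seccor}\label{local:cor}
For the system~\eqref{sensor} with~\eqref{field} and every $t$, there is $\Sigma(\cdot)\succ0$ that satisfies~\eqref{local} and $\Sigma_{ii}(z)\le C$. If $n\ge2$, then $\cN(H(z),\Sigma(z))$ is not private for all sufficiently large $t$. If $n\ge3$, the same is true after multiplying $\Sigma$ by any positive factor that is $o(t)$.
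\end{seccor}
\begin{IEEEproof}
Let $G_i(\xi):=H_i(z+\xi)-H_i(z)$ on the unit ball. Since the derivatives of $h$ are bounded, the norms of the $G_i$ in the Sobolev space $W^{n,2}$ are bounded uniformly in $i$ and $z$. Let $Q(z)$ be their Gram matrix in this space. The embedding of $W^{n,2}$ into the bounded continuous functions gives
\begin{align*}
|\theta^\top G(\xi)|\le C_n(\theta^\top Q(z)\theta)^{1/2},\quad \theta\in\bR^k,\ |\xi|\le1.
\end{align*}
With the same constant, $\Sigma(z):=I+C_n^2\cR^2Q(z)$ satisfies~\eqref{local} and has a bounded diagonal. The remaining claims follow from Theorem~\ref{lower:thm} with $b=1$.
\end{IEEEproof}

Thus~\eqref{local} is not sufficient for privacy, and changing its constant cannot repair it. Lemma~\ref{suf:lem} is a valid replacement.

\section{Toward Non-Gaussian Mechanisms}\label{NG:s}
Laplace noise with a data-dependent location and scale is also proposed in~\cite[Section~V]{KC:20}. This section shows that the obstruction persists for such noise, even if it is correlated, and for $n\ge3$ it persists for all log-concave noise.

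We use the following theorem of Klartag~\cite{Klartag:23}. There is an absolute constant $C_0$ such that every log-concave random vector $W\in\bR^k$, $k\ge2$, with zero mean and identity covariance satisfies
\begin{align}
{\rm Var}\,T(W)\le C_0\log k\ \bE|\nabla T(W)|^2 \label{kls}
\end{align}
for all smooth square-integrable $T$.

\begin{seccor}
For the system~\eqref{sensor} with~\eqref{field}, consider a private mechanism with bias at most $b$, where $b\ge1$, and variance at most $v$.
\begin{enumerate}
\item Let $n\ge2$ and $Y=m(z)+L(z)W$, where $L(z)$ has full row rank and $W$ has independent centered Laplace entries of unit variance. Then $1+v\ge k\,\re^{-Cb\,g_n(k)}$.
\item Let $n\ge3$, and let every $\bP_z$ have a log-concave density. Then $1+v\ge k\,\re^{-Cb\sqrt{\log k}}$.
\end{enumerate}
\end{seccor}
\begin{IEEEproof}
In case~1), $W$ is log-concave, and
\begin{align*}
{\rm Var}(W^\top EW)=2\sum_{i\ne j}E_{ij}^2+5\sum_iE_{ii}^2\le5\|E\|_F^2.
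\end{align*}
By the observation following Definition~\ref{reg:def}, the mechanism is $\sqrt5$-regular. In case~2),~\eqref{kls} with $T(W)=W^\top EW$ gives $K$-regularity with $K^2=\max\{1,4C_0\log k\}$. Both claims now follow from Theorem~\ref{lower:thm}.
\end{IEEEproof}

In particular, for $n\ge3$ and bounded bias, log-concave output noise needs variance at least $t^{1-o(1)}$ on this system. By~\eqref{input}, input noise has both bounded bias and bounded variance.

\section{Conclusion}\label{Con:s}
We have determined, up to constants in the exponent, the worst-case trade-off between bias and variance of data-dependent Gaussian output noise, for systems with a public input and outputs that are uniformly Lipschitz in a private initial state in $\bR^n$. For scalar states, data dependence reduces the variance from order $t$ to a constant. For planar states it gains only a subpolynomial factor at a fixed bias, and in higher dimensions it gains only a constant factor. The interchangeability of input noise and Gaussian output noise therefore extends to this class, in terms of the order of accuracy, exactly when $n=1$.

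Several questions remain. The dependence of the exponent in~\eqref{law} on $n$, $\varepsilon$, and $\delta$ is not determined, and we have no lower bound for general log-concave noise when $n=2$. Our lower bounds remain valid when inputs are also private, since~\eqref{sensor} ignores its input, but Theorem~\ref{upper:thm} does not cover that case. It would also be useful to realize the scalar design with finite memory.

\appendix
\setcounter{secthm}{0}
\renewcommand{\thesecthm}{\Alph{secthm}}
This appendix proves the standard resistance estimate used in Theorem~\ref{lower:thm}. The energy $\cE$ is defined in Step~4 of that proof.

\begin{seclem}\label{res:lem}
Let $M\ge2$ and $\Lambda=\{0,\dots,M-1\}^n$. For all $\psi:\Lambda\to\bR$ and $p,p'\in\Lambda$,
\begin{align*}
|\psi(p)-\psi(p')|^2\le\begin{cases}C_n\,\cE(\psi)\log M,&n=2,\\C_n\,\cE(\psi),&n\ge3.\end{cases}
\end{align*}
\end{seclem}
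\begin{IEEEproof}
The quadratic form $\cE$ is that of the graph Laplacian of $\Lambda$. This Laplacian has an orthonormal eigenbasis indexed by $j\in\Lambda$, which consists of multiples of $\prod_{l=1}^n\cos(\pi j_l(p_l+1/2)/M)$. The squares of these basis functions are at most $(2/M)^n$, and the eigenvalues are
\begin{align*}
\sum_{l=1}^n4\sin^2\left(\frac{\pi j_l}{2M}\right)\ge\frac{4|j|^2}{M^2}.
\end{align*}
Let $\overline\psi$ be the average of $\psi$. Expansion in this basis and the Cauchy--Schwarz inequality give
\begin{align*}
|\psi(p)-\overline\psi|^2\le2^{n-2}M^{2-n}\,\cE(\psi)\sum_{j\in\Lambda\setminus\{0\}}|j|^{-2}.
\end{align*}
The last sum is at most $C_n\log M$ for $n=2$ and at most $C_nM^{n-2}$ for $n\ge3$. Applying this bound at $p$ and at $p'$ completes the proof.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{DMN:06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. Theory of Cryptography Conf.}, 2006, pp.~265--284.

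\bibitem{DKM:06} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor, ``Our data, ourselves: Privacy via distributed noise generation,'' in \emph{Proc. EUROCRYPT}, 2006, pp.~486--503.

\bibitem{NP:14} J.~Le~Ny and G.~J. Pappas, ``Differentially private filtering,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~2, pp.~341--354, 2014.

\bibitem{WMT:20} L.~Wang, I.~R. Manchester, J.~Trumpf, and G.~Shi, ``Initial-value privacy of linear dynamical systems,'' arXiv:2008.10193, 2020.

\bibitem{Liu:25} L.~Liu \emph{et al.}, ``Initial state privacy of nonlinear systems on Riemannian manifolds,'' arXiv:2503.24089, 2025.

\bibitem{KC:20} Y.~Kawano and M.~Cao, ``Design of privacy-preserving dynamic controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~9, pp.~3863--3878, 2020. Statement numbers refer to arXiv:1901.07384.

\bibitem{NRS:07} K.~Nissim, S.~Raskhodnikova, and A.~Smith, ``Smooth sensitivity and sampling in private data analysis,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2007, pp.~75--84.

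\bibitem{RSW:23} R.~Ramakrishna \emph{et al.}, ``Differential privacy for class-based data: A practical Gaussian mechanism,'' arXiv:2306.05578, 2023.

\bibitem{NTZ:13} A.~Nikolov, K.~Talwar, and L.~Zhang, ``The geometry of differential privacy: The sparse and approximate cases,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2013, pp.~351--360.

\bibitem{LeNy:20} J.~Le~Ny, ``Privacy-preserving nonlinear observer design using contraction analysis,'' arXiv:1507.02250, 2015.

\bibitem{DMR:18} L.~Devroye, A.~Mehrabian, and T.~Reddad, ``The total variation distance between high-dimensional Gaussians with the same mean,'' arXiv:1810.08693, 2018.

\bibitem{DS:84} P.~G. Doyle and J.~L. Snell, \emph{Random Walks and Electric Networks}. Mathematical Association of America, 1984.

\bibitem{MS:77} O.~A. McBryan and T.~Spencer, ``On the decay of correlations in $SO(n)$-symmetric ferromagnets,'' \emph{Commun. Math. Phys.}, vol.~53, pp.~299--302, 1977.

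\bibitem{LV:07} L.~Lov\'asz and S.~Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures \& Algorithms}, vol.~30, no.~3, pp.~307--358, 2007.

\bibitem{Bhatia:07} R.~Bhatia, \emph{Positive Definite Matrices}. Princeton University Press, 2007.

\bibitem{HT:74} O.~H. Hansen and E.~N. Torgersen, ``Comparison of linear normal experiments,'' \emph{Ann. Statist.}, vol.~2, no.~2, pp.~367--373, 1974.

\bibitem{Klartag:23} B.~Klartag, ``Logarithmic bounds for isoperimetry and slices of convex sets,'' \emph{Ars Inveniendi Analytica}, Paper No.~4, 2023.
\end{thebibliography}

\end{document}
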